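# A Rounding Proof for Resource Optimization in Split Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** In split federated learning (SFL), cut layers, GPU frequencies and transmit powers are chosen to minimize a weighted sum of energy and latency. For $N$ clients and $L$ layers, Wei and Chen solved the cut-layer problem exactly in $O(N^2L^2)$ time. Under bounded search ranges, they approximated the joint problem within a factor $1+\epsilon$ in $O(NL\epsilon^{-2}\log(1/\eta))$ time, where $\eta$ is the accuracy of an inner convex solver. This note gives simpler proofs of both results. The main step is to round each stage of an optimal schedule up to a whole number of time slots. The approximation guarantee then follows from one inequality, with no master problem, convexity or numerical solver. The running time improves to $O(NL\epsilon^{-2})$, and the assumption on search ranges can be dropped at an additive logarithmic cost.

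## I. Introduction

SFL lets a weak device train a large model by running only the first layers locally and leaving the rest to a server. Each round waits twice for its slowest client: once before the server computes and once afterwards. These waits couple the decisions of all clients, which include both discrete cut layers and continuous speeds.

Wei and Chen [1] gave an exact polynomial-time algorithm for fixed speeds and an approximation scheme for variable speeds. Their proof of the latter has four steps. It projects the problem onto a two-dimensional master problem, bounds the error of a grid search, proves that the subproblems at each grid point are convex, and invokes a convex solver. The error bound treats the subproblem values as exact, whereas the time bound computes them to accuracy $\eta$.

This suggests two questions.

- **Q1:** Can the exact algorithm be verified directly, without reformulation or pruning?
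- **Q2:** Can the approximation guarantee be obtained without convex optimization?

The answer to each is yes.

- For model splitting, we verify a stripped-down version of the sweep of [1] by examining a single step of its execution (Theorem 1).
- For the joint problem, we discretize the stages as well as the two waits. The algorithm becomes a finite minimum, and the proof uses only that a slower stage needs no more energy (Theorem 2). This is the main simplification.
- The same algorithm can find its own search range, so none has to be supplied (Corollary 3).

Section II discusses earlier work, and Sections III and IV state the model and the problem. Sections V and VI prove the two results. Section VI also recovers the statements of [1] that concern its particular algorithms. Section VII concludes.

## II. Related Work

**Bottleneck objectives and rounding.** Enumerating the value of a bottleneck term is a classical technique [2], [3], and it extends to several bottlenecks [4]. Dividing a time budget among consecutive activities by dynamic programming is standard in project scheduling [5]. Rounding turns dynamic programs into approximation schemes for delay-constrained paths [6] and for partitioning an end-to-end requirement among links [7]. Using a coarse estimate of the optimum to set the rounding scale is also well known; see, for example, [8]. We borrow these ideas but use no theorem from these papers.

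**Resource optimization in SFL.** The closest work is [1]. The model, the sweep in Section V, and the observation that two deadlines decouple the clients all come from that paper. Our addition is that each deadline covers only two stages per client. Rounding those stages therefore costs at most two slots per deadline, however many clients there are, and this makes the continuous subproblems unnecessary.

## III. System Model

### A. Stages of a Round

Client $i\in\{1,\dots,N\}$ chooses a cut layer $\ell_i\in\{1,\dots,L_{\max}\}$, where $L_{\max}\le L$. Its round has five stages:

1. the client's forward pass;
2. the uplink transmission;
3. the server's forward and backward passes;
4. the downlink transmission;
5. the client's backward pass.

Under cut layer $\ell$, the frequency and power limits confine the duration of stage $j$ to an interval:

$$
s_{i,j}\in\big[S_{i,j}^{(\ell),\min},\,S_{i,j}^{(\ell),\max}\big].\tag{1}
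$$

### B. Energy

A stage of duration $s$ uses energy

$$
\Psi_{i,j}^{(\ell)}(s)=
\begin{cases}
Gw^3/s^2, & j=1,3,5,\\[3pt]
\beta s\,(2^{\gamma/s}-1)=\beta\ln 2\displaystyle\int_0^\gamma 2^{u/s}\,du, & j=2,4.
\end{cases}\tag{2}
$$

Here $G$ is the chip coefficient and $w$ is the number of GPU cycles. The constant $\beta$ is noise power divided by channel gain, and $\gamma$ is data size divided by bandwidth. All four may depend on $(i,j,\ell)$. An empty stage takes no time and no energy.

Both expressions in (2) show that **energy is nonincreasing in $s$**. A duration determines its control, namely the frequency $w/s$ or the power $\beta(2^{\gamma/s}-1)$, so it suffices to choose durations.

## IV. Problem Formulation

A *plan* $x$ gives each client a cut layer and five durations satisfying (1). Its two waits and its additive cost are

$$
A(x)=\max_i\,(s_{i,1}+s_{i,2}),\qquad B(x)=\max_i\,(s_{i,4}+s_{i,5}),
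$$

$$
C(x)=\sum_{i=1}^N\Big(\lambda s_{i,3}+\sum_{j=1}^5\Psi_{i,j}^{(\ell_i)}(s_{i,j})\Big),
$$

where $\lambda>0$ is the price of latency. The joint problem is to minimize

$$
J(x)=C(x)+\lambda\big(A(x)+B(x)\big).\tag{3}
$$

This is Problem P2 of [1], with its two auxiliary variables written as the maxima they represent. The minimum is attained because $J$ is continuous on a finite union of compact boxes.

We write $J^*$ for the optimum of the problem under discussion. As in [1], arithmetic operations, comparisons and evaluations of closed-form expressions have unit cost.

## V. Special Case: Model Splitting

### A. Formulation

Fix all frequencies and powers, so that a plan is just an assignment of layers. This is Problem P3 of [1]. Each pair $(i,\ell)$ now has three constants: its forward time $a_{i\ell}=s_{i,1}+s_{i,2}$, its return time $b_{i\ell}=s_{i,4}+s_{i,5}$, and its contribution $c_{i\ell}$ to $C$.

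### B. Solution

> **Algorithm 1 (Sweep).**
>
> 1. Sort the pairs $(i,\ell)$ by nondecreasing $a_{i\ell}$.
> 2. For each $T\in\{b_{i\ell}\}$, start with no layers assigned and scan the pairs with $b_{i\ell}\le T$ in sorted order. At $(i,\ell)$:
>    - give layer $\ell$ to client $i$, unless it already holds a cheaper one;
>    - if every client holds a layer, record the score $C+\lambda(a_{i\ell}+T)$, where $C$ is the total cost of the layers held.
> 3. Return the assignment with the least score.

**Theorem 1 (Exact Model Splitting).** *Algorithm 1 returns an optimal assignment in $O(N^2L^2)$ time.*

*Proof.* When a score is recorded at $(i,\ell)$, the current assignment has $A\le a_{i\ell}$ and $B\le T$. Its value $J$ is therefore at most its score.

Let $x^*$ be optimal. The scan with $T=B(x^*)$ visits all $N$ pairs of $x^*$, and the last of them has forward time $A(x^*)$. After that step, every client holds a layer at least as cheap as its layer in $x^*$. The score recorded there is at most $J(x^*)$, so the output is optimal.

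There are at most $NL$ scans of at most $NL$ pairs each. A step updates $C$ and the number of assigned clients in constant time. We store only the position of the best score and repeat its scan once to recover the assignment. ∎

## VI. Joint Model Splitting and Resource Allocation

### A. Stage Costs

The server stage affects neither wait. If it runs $w_\ell$ cycles at frequency $f$, it contributes $w_\ell(G_{\rm S}f^2+\lambda/f)$ to $C$, where $G_{\rm S}$ is the server's chip coefficient. The bracket has derivative $(2G_{\rm S}f^3-\lambda)/f^2$. Hence one frequency is best for all clients and layers: the allowed frequency nearest to $(\lambda/(2G_{\rm S}))^{1/3}$. Let $U_\ell$ be the resulting contribution.

For any other stage, an *allowance* $t$ means running the stage for time $\min\{t,S^{\max}\}$. Suppressing the indices $i,j,\ell$, its energy is

$$
e(t)=
\begin{cases}
\Psi(\min\{t,S^{\max}\}), & t\ge S^{\min},\\
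+\infty, & t<S^{\min}.
\end{cases}
$$

Since $\Psi$ is nonincreasing,

$$
e(t)\le\Psi(s)\quad\text{for every feasible duration } s\le t.\tag{4}
$$

### B. Approximation by Time Slots

We divide time into slots of length $\Delta$ and give the two waits $p$ and $q$ slots. Each client tries every layer and every way of sharing these slots between its stages.

> **Algorithm 2 (Slots).** The inputs are $\Delta>0$ and an integer $K$.
>
> 1. For all $i,\ell$ and $1\le p,q\le K$, tabulate
> $$F_{i\ell}(p)=\min_{0\le k\le p}\Big[e_{i,1}^{(\ell)}(k\Delta)+e_{i,2}^{(\ell)}\big((p-k)\Delta\big)\Big],$$
> $$R_{i\ell}(q)=\min_{0\le k\le q}\Big[e_{i,4}^{(\ell)}(k\Delta)+e_{i,5}^{(\ell)}\big((q-k)\Delta\big)\Big].$$
> 2. Over $1\le p,q\le K$, minimize
> $$Q(p,q)=\lambda\Delta(p+q)+\sum_{i=1}^N\min_\ell\big[F_{i\ell}(p)+U_\ell+R_{i\ell}(q)\big].$$
> 3. If the minimum is finite, return the plan given by the minimizing layers and allowances, with the server frequency of Section VI-A.

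**Theorem 2 (Approximation Guarantee and Complexity).** *Let $\tau,H>0$. Suppose that $\lambda\tau\le J^*$ and that some optimal plan has both waits at most $H$. For $0<\epsilon\le1$, set*

$$
\Delta=\epsilon\tau/4,\qquad K=\lceil H/\Delta\rceil+1.
$$

*Then Algorithm 2 returns a plan with $J\le(1+\epsilon)J^*$ in $O(NLK^2)$ time. If $H/\tau=O(1)$, the time is $O(NL/\epsilon^2)$.*

*Proof.* No stage exceeds its allowance. A finite value $Q(p,q)$ therefore describes a plan with $A\le p\Delta$ and $B\le q\Delta$, and hence with $J\le Q(p,q)$. It remains to exhibit one small value of $Q$.

Let $x^*$ be the optimal plan in the hypothesis, with layers $\ell_i$ and durations $s_{i,j}$. Put

$$
p=\lceil A(x^*)/\Delta\rceil+1,\qquad q=\lceil B(x^*)/\Delta\rceil+1.
$$

Both are at most $K$. Give the first stage of client $i$ exactly $k=\lceil s_{i,1}/\Delta\rceil$ slots. Then $k\Delta\ge s_{i,1}$, and the remaining slots suffice for the second stage:

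$$
(p-k)\Delta\ \ge\ \big(A(x^*)+\Delta\big)-\big(s_{i,1}+\Delta\big)\ \ge\ s_{i,2}.
$$

By (4), $F_{i\ell_i}(p)$ is at most the energy of these two stages in $x^*$. The same argument bounds $R_{i\ell_i}(q)$ by the energy of stages 4 and 5. Also, $U_{\ell_i}$ is the least possible server contribution. Summing over clients gives

$$
Q(p,q)\le C(x^*)+\lambda\big(A(x^*)+B(x^*)+4\Delta\big)=J^*+\epsilon\lambda\tau\le(1+\epsilon)J^*.
$$

Step 1 fills at most $2NLK$ entries in $O(K)$ time each. Step 2 computes $K^2$ values in $O(NL)$ time each. ∎

The hypotheses of [1] supply $\tau$ and $H$. That paper assumes a box $[\underline T_1,\overline T_1]\times[\underline T_2,\overline T_2]$ containing the waits of an optimal plan, with $J^*\ge\lambda(\underline T_1+\underline T_2)>0$. Take $\tau=\underline T_1+\underline T_2$ and $H=\max\{\overline T_1,\overline T_2\}$. Its bounded-range condition makes the sides of the box $O(\tau)$, so $H/\tau=O(1)$. Theorem 2 thus gives the same guarantee under the same assumptions, without the factor $\log(1/\eta)$.

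This completes the proofs of the two main results. They do not depend on the next two subsections.

### C. Removing the Search Range

Let $0<t_0\le t_1$ satisfy $t_0\le\max\{A(x),B(x)\}\le t_1$ for every plan. Since the client's forward pass is nonempty, we may take $t_0=\min_{i,\ell}S_{i,1}^{(\ell),\min}$ and $t_1=2\max_{i,j,\ell}S_{i,j}^{(\ell),\max}$.

**Corollary 3 (No Search Range).** *For $0<\epsilon\le1$, a plan with $J\le(1+\epsilon)J^*$ can be found in $O\big(NL(\epsilon^{-2}+\log(t_1/t_0))\big)$ time.*

*Proof.* For $r=0,\dots,\lfloor\log_2(t_1/t_0)\rfloor$, run Algorithm 2 with accuracy $1$, $\tau=2^rt_0$ and $H=2\tau$. Each run has $K=9$ and takes $O(NL)$ time.

In one of these runs, the longer wait of an optimal plan lies in $[\tau,2\tau]$, so Theorem 2 applies. The best plan found therefore has a cost $\widehat J$ with $J^*\le\widehat J\le2J^*$.

Now $\tau=\widehat J/(2\lambda)$ and $H=2\tau$ satisfy the hypotheses of Theorem 2, because each optimal wait is at most $J^*/\lambda$. One further run with accuracy $\epsilon$ finishes the proof. ∎

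### D. Recovering the Original Statements

The four theorems of [1] are phrased in terms of its own algorithms and reformulation. For completeness, we derive them in that form too.

**The pruned sweep [1, Theorem 1].** That sweep records one score for each distinct forward time $a$, after processing all ties. The proof of Theorem 1 still applies, since further ties can only lower $C$.

It also abandons a scan when $\lambda(a'-a)>C-C_{\min}$, where $a'$ is the next forward time and $C_{\min}=\sum_i\min_\ell c_{i\ell}$. Every skipped score is then at least $C_{\min}+\lambda(a'+T)>C+\lambda(a+T)$. The least score is unchanged.

**The master problem and its grid [1, Theorems 2 and 3].** Define

$$
M(T_1,T_2)=\lambda(T_1+T_2)+\min\{C(x):A(x)\le T_1,\ B(x)\le T_2\},
$$

with $\min\emptyset=+\infty$. The minimum separates over clients and, for a given layer, over the stage groups $\{1,2\}$, $\{3\}$ and $\{4,5\}$. Thus $M$ is the master objective of [1]. By (3), for every plan $x$ that meets the two deadlines,

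$$
J^*\le M(T_1,T_2)\le C(x)+\lambda(T_1+T_2).\tag{5}
$$

Taking an optimal plan and its own waits gives $\min M=J^*$. At any minimizer of $M$, a plan attaining the inner minimum is therefore optimal, and its waits equal the deadlines. This is the equivalence theorem.

Round those deadlines up to a grid of step $\delta$ on the search box. Then (5) gives $J_{\rm grid}\le J^*+2\lambda\delta$, where $J_{\rm grid}$ is the least value of $M$ on the grid. The relative error is at most $2\delta/(\underline T_1+\underline T_2)$.

**The cost of the grid search [1, Theorem 4].** The forward subproblem at deadline $T_1$ minimizes $\Psi_1(s)+e_2(T_1-s)$ over one interval, and the return subproblem has the same form. Each $\Psi$ is convex, because $s^{-2}$ and the integrand in (2) are convex in $s$. Each $e$ is convex where finite, being a nonincreasing convex function continued by a constant.

Ternary search therefore locates a minimizer to within a fraction $\eta$ of the interval in $O(\log(1/\eta))$ steps. A grid of $G_1\times G_2$ points costs $O(G_1G_2NL\log(1/\eta))$. Under bounded ranges, $G_1,G_2=O(1/\epsilon)$, which gives the stated bound.

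## VII. Conclusion

Both guarantees for SFL resource optimization follow by comparing an optimal plan with one candidate that the algorithm examines. For fixed speeds, the candidate appears when the sweep reaches the last pair of that plan. For variable speeds, it is obtained by rounding the plan to time slots, which adds at most four slots of latency and no energy. The second argument replaces the convex subproblems and removes their accuracy parameter from the running time.
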